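# Pass-and-Swap Queues with One Non-Exponential Class Can Be Unstable at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Dorsman showed that a pass-and-swap (P&S) queue with Poisson arrivals and exponential customer sizes is stable if and only if its load is less than one, whatever its swapping graph. We show that the exponential assumption cannot be relaxed, even at the price of a smaller bound on the load. For every non-exponential distribution $F$ on $(0,\infty)$ with unit mean and every $\varepsilon>0$, we construct a transient P&S queue with load at most $\varepsilon$. Its arrivals are Poisson, its swapping graph is a star, and its sizes are exponential in all classes but one, where they have distribution $F$. If $F$ has bounded mean residual life, the same holds when $F$ governs the interarrival times of one class instead of its sizes. In contrast, we prove that an order-independent queue, in which no swaps occur, is stable at load less than one under any stationary ergodic input.

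**Keywords:** Pass-and-swap queue, order-independent queue, stability, transience, sensitivity, exponential distribution.

## 1 Introduction

A product-form stationary distribution usually comes with a stability condition that involves only mean rates. This condition often remains valid when the product form is lost. For instance, subcritical first-come-first-served (FCFS) networks of Kelly type are stable under general distributional assumptions [5]. This paper asks whether pass-and-swap queues are robust in the same sense.

**Order-independent and pass-and-swap queues.** In an order-independent (OI) queue [2], the total service rate of the first customers depends on their classes but not on their order. Comte and Dorsman [9] added a *swapping graph* to this model, so that a service completion starts a chain of replacements that ends with a departure. With Poisson arrivals and exponential sizes, the resulting pass-and-swap (P&S) queue has the same stationary distribution as the OI queue. In particular, it is stable exactly when a load that does not depend on the graph is less than one [9, Theorem 3]. This criterion extends earlier ones for multi-server and OI queues [3, 8].

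Later work explores which extensions of the P&S queue retain a product form [12] and relates P&S queues to Whittle networks [10], within Markovian models. We know of no earlier stability result for P&S queues with non-exponential sizes or non-Poisson arrivals.

**Instability below the nominal capacity.** The closest results concern other models. Bramson constructed unstable FCFS networks with arbitrarily small loads [4]. He also showed that last-come-first-served networks, which are stable under Poisson arrivals, can be unstable under suitably chosen renewal arrivals [6]. Stability is known to depend on more than the means in some priority networks [11], polling systems [7], and redundancy systems [1]. Our result differs in its quantifiers: the distribution is prescribed, it may be arbitrarily close to exponential, it is used by a single class, and the load is still arbitrarily small.

**Contributions.** Our main result, Theorem 2, is a dichotomy. Suppose that one class may have sizes with a given unit-mean distribution $F$ on $(0,\infty)$, and keep all other assumptions of [9]. If $F$ is exponential, load less than one guarantees stability. For every other $F$, no positive bound on the load does. The same dichotomy holds for interarrival distributions with bounded mean residual life.

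The queues that we construct depend on $F$ and on the target load, and their rate functions are designed for the purpose. For deterministic sizes, Proposition 1 gives a simpler example with one dedicated server per class.

We also show that the swaps are responsible. By Theorem 1, load less than one suffices for the stability of every OI queue with stationary ergodic input.

The main construction turns a small departure from product form into a large one by using it many times in succession. This principle is familiar in physics from Brownian ratchets [16] and from the characterization of equilibrium by complete passivity [15]. We use no result from that literature.

**Structure of the paper.** Section 2 treats OI queues. Section 3 defines P&S queues with general sizes and states the main result. Section 4 gives the constructions, and Section 5 concludes. The longer proofs are in the appendix.

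## 2 Order-independent queues

### 2.1 Definition

Let $\mathcal I$ be a finite set of $I$ classes. A *state* $c=(c_1,\dots,c_n)$ lists the classes of the customers from head to tail. Its *macrostate* $|c|\in\mathbb N^I$ counts the customers of each class.

A *rate function* is a non-decreasing function $\mu$ on $\mathbb N^I$ that vanishes at $0$ and nowhere else. We write $\mu(c)$ for $\mu(|c|)$. The customer in position $k$ is served at speed
$$\mu(c_1,\dots,c_k)-\mu(c_1,\dots,c_{k-1}).$$

Class-$i$ customers join the tail at rate $\lambda_i>0$ and have positive sizes with unit mean. In an OI queue, a customer leaves when its residual size reaches zero.

Let $e_i$ be the $i$-th unit vector, $e_{\mathcal A}=\sum_{i\in\mathcal A}e_i$, and $\mu_0=\min_i\mu(e_i)$. The *load* is
$$\rho=\max_{\emptyset\ne\mathcal A\subseteq\mathcal I}\frac{\sum_{i\in\mathcal A}\lambda_i}{\bar\mu(\mathcal A)},\qquad\text{where }\ \bar\mu(\mathcal A)=\lim_{m\to\infty}\mu(me_{\mathcal A}).$$

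The queue is empty at time $0$. Its *backlog* $Q(t)$ is the number of customers plus the sum of their residual sizes. We call the queue *stable* if the family $(Q(t))_{t\ge0}$ is tight, and *transient* if $Q(t)\to\infty$ almost surely.

### 2.2 Stability condition

**Theorem 1.** *Consider an OI queue whose arrival instants, marked by classes and sizes, form a stationary ergodic marked point process. If $\rho<1$, the queue is stable.*

*Proof.* See Appendix A. ∎

**Remark 1.** The theorem covers the multi-server queues of [3], in which servers pool their speeds on a customer. It does not cover redundancy systems with independent non-exponential replicas [1], which have different dynamics.

## 3 Pass-and-swap queues

### 3.1 Definition

A P&S queue has, in addition, an undirected swapping graph on $\mathcal I$. A customer that completes service takes the place of the first customer behind it whose class is a neighbor of its own. The ejected customer does the same, and so on. The first customer in this chain with no neighbor behind it leaves. Simultaneous completions are handled one at a time.

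A customer that completes service and stays draws a new size from the distribution of its class. An ejected customer that stays may either keep its residual size or draw a new one, and our results hold under both conventions. With exponential sizes, both conventions give the model of [9].

From now on, the arrival processes of the classes and all sizes are mutually independent.

### 3.2 Failure of the stability condition

A distribution has *bounded mean residual life* if a variable $X$ with this distribution satisfies $\sup_t\mathbb E[X-t\mid X>t]<\infty$, where the supremum is over the $t\ge0$ with $\mathbb P(X>t)>0$. Bounded distributions and phase-type distributions have this property.

**Theorem 2.** *Let $F$ be a non-exponential distribution on $(0,\infty)$ with unit mean, and let $\varepsilon>0$. In each of the following cases, there is a transient P&S queue with load at most $\varepsilon$, a bounded rate function, and a star as swapping graph.*

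*(i) All arrival processes are Poisson. The sizes of one class have distribution $F$, and all other sizes are exponential.*

*(ii) $F$ has bounded mean residual life and all sizes are exponential. One class arrives according to a stationary renewal process whose interarrival distribution is a rescaling of $F$, and all other arrival processes are Poisson.*

For $\varepsilon<1$, each of these queues becomes stable if we replace $F$ with the exponential distribution, by [9, Theorem 3]. It also becomes stable if we delete the edges of the star, by Theorem 1.

### 3.3 Star swapping graphs

We now assume that the swapping graph is a star without loops. Customers of its central class $a$ are called *anchors*, and the other classes are the *leaves*. A *block* of a state is a maximal run of anchors or a maximal run of non-anchors.

**Lemma 1.** *A service completion moves the completing customer, and the first customer of each later block, to the end of its own block. The exception is the customer so moved in the last block, which leaves.*

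*Consequently, for any set $\mathcal E$ of leaves, the number of anchors is the same at the beginning and at the end of each maximal period during which customers with a class in $\mathcal E$ are present.*

*Proof.* The first neighbor behind any customer is the first customer of the next block. This gives the first claim.

The first $\mathcal E$-customer of a period joins a block behind all anchors then present. While this block contains an $\mathcal E$-customer, the earlier blocks keep their composition. It can lose its last $\mathcal E$-customer only when it is the last block. At that instant the period ends, and no new anchor remains. ∎

**Lemma 2.** *Assume either that all arrival processes are Poisson, or that we are in case (ii) of Theorem 2 and the renewal class is a leaf. Suppose that there is an integer $y\ge1$ with the following property: whenever the empty queue receives $y$ anchors before any other event, it never empties again with conditional probability at least $1/2$, given the past arrivals and completions. Then the queue is transient.*

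*Proof.* See Appendix B. ∎

## 4 Transient queues with a low load

### 4.1 Introductory example

Give each class a dedicated server, so that $\mu(x)=\sum_i\mu_i\mathbf 1\{x_i>0\}$, and let all arrivals be Poisson. Anchors arrive at rate $\varepsilon$, have size exactly $1$, and have a server of speed $1$. There are $n$ leaves. Each has exponential sizes, arrival rate $\xi/n$, and a server of speed $\theta=\xi/(n\varepsilon)$. The load is $\varepsilon$.

**Proposition 1.** *If $\xi/(e^\xi-1)<\varepsilon$ and $n$ is large enough, this queue is transient.*

*Proof.* Start with $y$ anchors. By Lemma 1, only the periods without leaf customers have a lasting effect on the number of anchors. The length $E$ of such a period is exponential with rate $\xi$, so it brings $\varepsilon/\xi$ anchors on average.

If the preceding period was ended by a completion at the head, a new service has just begun, and at most $\lfloor E\rfloor$ anchors leave. Otherwise, at most $\lfloor E\rfloor+1$ leave. Note that $\mathbb E\lfloor E\rfloor=1/(e^\xi-1)$.

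A period with leaf customers can end only from a state that consists of anchors followed by one leaf customer. A visit to such a state lasts at most one time unit. It ends with a completion of the leaf customer with probability at most $\theta$, and with a completion at the head with probability at least $e^{-(\xi+\varepsilon+\theta)}$. Both outcomes end the period. Summing over visits shows that the period ends in the first way with conditional probability at most $\theta e^{\xi+\varepsilon+\theta}$.

We can therefore bound the indicators of these endings by independent Bernoulli variables with this parameter. For large $n$,
$$\frac{\varepsilon}{\xi}-\frac1{e^\xi-1}-\theta e^{\xi+\varepsilon+\theta}>0 .$$
By the strong law of large numbers, until the anchors run out, their number throughout the $k$-th period without leaf customers is at least $y+S_k$, where $\liminf_k S_k/k>0$ and the law of $(S_k)$ does not depend on $y$. For large $y$, the anchors never run out with probability at least $1/2$. Lemma 2 applies. ∎

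The threshold here involves a Laplace transform, as in the polling system of [7]. The example relies on short services being far less likely than under the exponential distribution. A general $F$ may offer only a tiny discrepancy, which we have to amplify.

### 4.2 Queueing model

Fix $F$ and one of the two cases of Theorem 2. We may assume that $\varepsilon\le1/2$, and we set $\lambda=\varepsilon/2$.

**Reference queues.** For $\xi>0$ and $p\in\{0,1,2\}$, consider a single-server FCFS loss queue with room for $p$ customers.

- In case (i), its arrivals are Poisson with rate $\xi$ and its service times have distribution $F$.
- In case (ii), its interarrival times have distribution $F$ and its service times are exponential with rate $\xi$.

Let $P_p$ be the time-average distribution of its number of customers, and let
$$\alpha(p,p')=P_p(\{0,\dots,p'\})>0.$$
If $F$ were exponential, $P_1$ would be the truncation of $P_2$, by reversibility [13]. This property characterizes the exponential distribution.

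**Lemma 3.** *There is a $\xi>0$ such that $\beta:=\alpha(2,1)\,\alpha(1,0)/\alpha(2,0)\ne1$.*

*Proof.* See Appendix B. ∎

Fix such a $\xi$ and let $r=\max(\beta,1/\beta)^{-1/6}<1$. The *pattern* is the periodic sequence $2,1,0,2,1,0,\dots$ if $\beta>1$, and $0,1,2,0,1,2,\dots$ if $\beta<1$.

**Classes.** The construction has four parameters, which are chosen in the order $K$, $M$, $\gamma$, $B$. We write $H=M^5$. The leaves of the star are:

- a class $b$ of *cargo* customers;
- a class $s$ of *blockers*;
- a class $g$ of *fuel* customers, which is the only class that uses $F$;
- classes $0,1,\dots,J$ of *markers*, which we view as the sites of a track.

Site $j$ has a weight $w_j$, a fuel capacity $p_j$, and a blocker capacity $q_j$. The following table lists the sites in order.

| Sites | Weights $w_j$ | $p_j$ | $q_j$ |
|---|---|---|---|
| Start (site $0$) | $MH^{K+3}$ | $2$ | $0$ |
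| First ramp | $H^{K+3}r^i$ for $i=0,1,\dots$, ending with the first weight $\le H$ | pattern | $0$ |
| Hold | $H^2$ | $0$ | $K$ |
| Link | $H^2/M^2$ | $0$ | $K$ |
| Piston sites $k=K,\dots,1$ | $H^{K+3-k}$ | $0$ | $k$ |
| Second ramp | $H^{K+3}r^i$ for $i=0,1,\dots$, ending with the first weight $\le1$ | pattern | $0$ |

**Rates.** A macrostate $x$ is *admissible* if it satisfies three conditions:

1. $x_g\le2$ and $x_s\le K$.
2. It contains at most two markers, and if there are two, their sites are equal or adjacent.
3. $x_g\le p_j$ and $x_s\le q_j$ whenever a marker of site $j$ is present.

Removing customers preserves admissibility. Hence
$$\mu(x)=\mathbf 1\{x\neq0\}+M^3\,\mathbf 1\{x\text{ contains a marker}\}+\mu_g\mathbf 1\{x_g>0\}+B\,\mathbf 1\{x\text{ is not admissible}\}\tag{1}$$
is a bounded rate function. We set
$$\lambda_a=\lambda_b=\lambda,\qquad\lambda_s=M^2,\qquad\lambda_j=M^3w_j .$$
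Finally, $(\lambda_g,\mu_g)$ equals $(\gamma\xi,\gamma)$ in case (i) and $(\gamma,\gamma\xi)$ in case (ii).

If $\emptyset\ne\mathcal A\subseteq\{a,b\}$, then $\bar\mu(\mathcal A)=1$. Every other non-empty set satisfies $\bar\mu(\mathcal A)\ge B$. The load is therefore at most $\varepsilon$ once $B$ is large.

**Intended behavior.** For large $B$, an arrival that violates admissibility leaves almost at once. The markers then pass a position along the track, because each marker is succeeded by a marker of the same or an adjacent site.

At the hold, $K$ blockers enter. At the piston sites, they are ejected one by one by completions at the head, and they are not replaced. Meanwhile, cargo accumulates behind them. The markers finally die out on the second ramp, and the cargo left behind shields the anchors.

The position tends to move towards larger weights. This drives it through the piston but opposes it on the ramps. The factor $\beta\ne1$ exactly offsets the geometric decrease of the ramp weights, and this is the only use of the non-exponentiality of $F$.

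### 4.3 Drift analysis

Call the queue *exposed* if it contains only anchors and cargo. In an exposed state, let $Y$ be the number of anchors and $N$ the number of cargo customers behind the last anchor.

Start from an exposed state with $Y\ge1$. Until the queue is exposed with $Y=0$, Lemma 1 shows that the head is an anchor or a cargo customer. It thus has an exponential size and speed $1$. We use the word *ticks* for the points of the following independent Poisson processes:

- the arrivals of each class other than $g$;
- the completions at the head (*head ticks*), at rate $1$;
- the completions due to the second term in (1) (*marker ticks*), at rate $M^3$, which have no effect when no marker is present.

Their total rate $\Lambda\ge2$ does not depend on $\gamma$ or $B$.

A *round* starts in an exposed state with $Y\ge1$. It ends at the first time the queue is exposed once the first tick has taken effect.

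**Proposition 2.** *For each $\eta>0$, the parameters can be chosen so that the load is at most $\varepsilon$ and the following holds for every round, conditionally on the past arrivals and completions.*

*(a) The probability $\varphi$ that the queue is exposed just before the first tick is at least $\varphi_0:=\alpha(2,0)/2$.*

*(b) If the round starts with $N\le K$, then with probability at least $1-\eta$ it ends, and does so with $1\le N\le K$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Apply Proposition 2 with $\eta=\varphi_0\lambda/4$. By Lemma 1, with $\mathcal E$ the set of leaves other than $b$, a round changes $Y$ only if its first tick finds the queue exposed. In that case, an anchor arrival increases $Y$ by one, and a head tick decreases $Y$ by one if $N=0$. In both situations the round ends immediately. These changes have probabilities $\varphi\lambda/\Lambda$ and $\varphi\mathbf 1\{N=0\}/\Lambda$, respectively.

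Consider the successive values, at the ends of rounds, of
$$V=Y-\frac2\Lambda\,\mathbf 1\{N=0\text{ or }N>K\}.$$
If a round never ends, or once $Y$ has reached $0$, we continue the sequence with increments equal to $1$. All increments $\Delta V$ lie in $[-2,2]$. For the increment over a round, Proposition 2 gives
$$\Lambda\,\mathbb E[\Delta V\mid\text{past}]\ \ge\ \begin{cases}\varphi_0\lambda-2\eta&\text{if }1\le N\le K,\\ \varphi_0\lambda-1+2(1-\eta)&\text{if }N=0,\\ \varphi_0\lambda&\text{if }N>K.\end{cases}$$
The drift is thus always at least $d=\varphi_0\lambda/(2\Lambda)>0$.

Start with $y$ anchors. The queue can empty only if $Y$ reaches $0$, which forces $V\le0$. By the Azuma–Hoeffding inequality, this has probability at most
$$\sum_{k\ge1}\exp\Big(-\frac{(y-1+kd)^2}{32k}\Big),$$
which is less than $1/2$ for large $y$. Lemma 2 concludes the proof. ∎

## 5 Conclusion

For OI queues, load less than one remains sufficient for stability under all stationary ergodic inputs. For P&S queues, no bound on the load suffices once a single class may have sizes with a given non-exponential distribution. The same is true of non-exponential interarrival distributions with bounded mean residual life.

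Our examples have many classes and widely separated rates, and we have not estimated how fast their backlog grows. It remains open whether Theorem 2 holds for every $F$ within multi-server rate functions, or with a bounded number of classes. It is also open whether every non-exponential $F$ can stabilize some P&S queue with an arbitrarily large load.

## Appendix

### A Proof of Theorem 1

We use a Lyapunov function based on the ages of the customers, in the spirit of the analysis of oldest-cell-first scheduling [14]. Since $\rho<1$, there are $m\ge1$ and $\rho'<1$ such that $\sum_{i\in\mathcal A}\lambda_i\le\rho'\mu(me_{\mathcal A})$ for all $\mathcal A\subseteq\mathcal I$.

**A differential identity.** At time $t$, define the following quantities:

- $W(t)$ is the total residual size.
- $D(t)$ is the age of the oldest customer, or $0$ if the queue is empty.
- $\ell_i(t)$ is the age of the $m$-th oldest class-$i$ customer, or $0$ if there is none.
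- $\Psi(t)$ is the sum, over the customers, of residual size times age.
- $G(t)=\int_0^\infty\mu(x(t,u))\,du$, where $x(t,u)$ is the macrostate of the customers of age at least $u$.

The customers of age at least $u$ form a prefix of the queue, so their total speed is $\mu(x(t,u))$. Hence $G$ is the sum, over the customers, of speed times age. The function $\Psi$ is continuous, and between events
$$\Psi'=W-G.\tag{2}$$
Since $x_i(t,u)\ge m$ for $u<\ell_i(t)$, the choice of $m$ and the definition of $\mu_0$ give
$$\sum_i\lambda_i\ell_i\le\rho'G,\qquad \mu_0D\le G.\tag{3}$$

**Bounding the input.** Extend the input to a stationary process on $\mathbb R$, and let $U_i[v,t]$ be the class-$i$ work that arrives in $[v,t]$. Choose $\delta>0$ such that $\kappa:=1-\rho'-mI\delta/\mu_0>0$.

Let $Z(t)\ge0$ be the smallest number such that, for all $i$ and all $u\ge0$,
$$U_i[t-u,t]\le(\lambda_i+\delta)u+Z(t),$$
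and every customer that arrives at time $t-u$ has size at most $\delta u+Z(t)$. The process $Z$ is stationary.

Let $0<\delta'\le\delta/2$. By the ergodic theorem, there is an almost surely finite $C$ such that $|U_i[-u,0]-\lambda_iu|\le\delta'u+C$ for all $i$ and $u\ge0$. Taking differences yields $Z(-u)\le2\delta'u+2C$. Since $\delta'$ is arbitrary, $u\mapsto Z(t-u)$ is almost surely locally bounded and $o(u)$.

**Tightness.** At most $m-1$ class-$i$ customers are older than $\ell_i$, and each has size at most $\delta D+Z$. With (3), this gives
$$W\le\sum_i\lambda_i\ell_i+mI(\delta D+Z)\le(1-\kappa)G+mIZ.\tag{4}$$
It follows that $\Psi\le WD\le(G+mIZ)^2/\mu_0$. Combining this with (2) and (4), and writing $\kappa'=\kappa\sqrt{\mu_0}$, we obtain
$$\Psi'\le-\kappa G+mIZ\le-\kappa'\sqrt\Psi+2mIZ.$$
Thus $\sqrt\Psi$ decreases at rate at least $\kappa'/4$ whenever it exceeds $4mIZ/\kappa'$. As $\Psi(0)=0$,
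$$\sqrt{\Psi(t)}\le\sup_{u\ge0}\Big(\frac{4mI}{\kappa'}Z(t-u)-\frac{\kappa'u}4\Big).$$
The right-hand side is almost surely finite, and its law does not depend on $t$. So $\Psi(t)$ is tight.

Next, $W(t)\le\Psi(t)+\sum_iU_i[t-1,t]$, so $W(t)$ is tight. If $D(t)>T$, the head of the queue during $[t-T,t]$ was always a customer already present at time $t-T$, so $W(t-T)\ge\mu_0T$. Hence $D(t)$ is tight. All present customers arrived in $[t-D(t),t]$, so their number is tight too. ∎

### B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Suppose first that all arrivals are Poisson. The empty queue receives $y$ anchors before any other event with positive probability. Each emptying is therefore the last one with conditional probability bounded away from zero. Almost surely, the queue is never empty after some time.

Now suppose that $Q(t)\le z$. The queue empties within time $(z+2z^2)/\mu_0$ if no customer arrives during that time and all new sizes, of which there are at most $z^2$, are at most $2$. Given the past and the residual sizes, this event has a probability bounded below by a positive function of $z$. By Lévy's zero–one law, if $Q(t)\le z$ at arbitrarily large times, then almost surely the queue is empty at arbitrarily large times. Hence $Q(t)\to\infty$ almost surely.

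In case (ii), fix $\delta>0$ such that the interarrival times of the renewal class exceed $\delta$ with positive probability. When at most $z$ customers are present, the following scenario has a conditional probability bounded below by a positive function of $z$:

1. The next renewal arrival occurs within a fixed time and before any Poisson arrival. This uses the bounded mean residual life.
2. The following renewal arrival occurs more than $\delta$ later.
3. In between, the queue empties and then receives $y$ anchors before any other event. This uses the exponential sizes.

The two steps above then apply with the number of customers in place of $Q$. ∎

*Proof of Lemma 3.* Let $f=f(\xi)=\int e^{-\xi t}\,dF(t)$. Since $F$ is not exponential, $f$ is not identically $1/(1+\xi)$.

*Case (i).* With room for one customer, $\alpha(1,0)=1/(1+\xi)$. With room for two, each service starts with one customer present and ends the busy period with probability $f$. A busy period therefore contains $1/f$ services on average. During each service, the mean time spent with exactly one customer is $(1-f)/\xi$. Idle periods have mean $1/\xi$. Wald's identity gives $P_2(1)/P_2(0)=(1-f)/f$, so that
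$$\beta=\frac1{(1+\xi)f(\xi)}.$$
This differs from $1$ for some $\xi$.

*Case (ii).* Let $h=-\xi f'(\xi)$. A Poisson process of rate $\xi$ has no point during an interarrival time with probability $f$, and exactly one point with probability $h$.

With room for two customers, let $v$ be the stationary probability that two are present just after an arrival. Then $v=(1-v)f+v(f+h)$, that is, $f=v(1-h)$. Considering one interarrival interval gives
$$P_1(1)=\frac{1-f}\xi,\qquad P_2(2)=v\,\frac{1-f}\xi .$$
Equating the rates of transitions between zero and one customer gives $\xi P_2(1)=1-v$.

The equality $\beta=1$ is equivalent to $(1-P_2(2))\,P_1(1)=P_2(1)$. By the above formulas, it reduces to $h=(1-f)^2/\xi$, that is, to
$$\frac{d}{d\xi}\,\frac1{1-f(\xi)}=-\frac1{\xi^2}.$$
If this held for all $\xi>0$, then $1/(1-f)-1/\xi$ would be constant. Since $F$ has no mass at $0$, we have $f(\xi)\to0$ as $\xi\to\infty$, so the constant would be $1$. This gives $f=1/(1+\xi)$, a contradiction. ∎

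### C Proof of Proposition 2

We compare the queue with two simpler models, which correspond to $B=\infty$ and to $B=\gamma=\infty$.

Customers present at the start of the round are called *old*, and the others *new*. By Lemma 1, what happens behind the last old anchor during the round depends on the initial state of the queue only through $N$. In case (ii), it also depends on the initial age of the renewal process.

**The loss model.** In this model, an arrival that would make the macrostate inadmissible is rejected. The current *fuel capacity* is the minimum of $2$ and the values $p_j$ of the markers present. It changes only at ticks.

We say that the round is *spoiled* if, while the fuel capacity is positive, a head tick occurs or a new anchor is present. Until the round is spoiled, Lemma 1 shows that fuel customers are never ejected and leave at their own completions. They therefore form a reference queue, accelerated by the factor $\gamma$, whose room is the current fuel capacity.

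Until then, the evolution of the other customers is determined by the *history*. This is the sequence that records, for each tick, its type and the number of fuel customers it finds. A finite history is *successful* if:

- it does not spoil the round;
- its first tick admits a marker;
- its last tick is the first at which the markers die out;
- after this tick, only fuel and between $1$ and $K$ cargo customers stand behind the last old anchor.

After a successful history, the round ends with $1\le N\le K$, provided that the fuel queue empties before the next tick.

**The averaged model.** Here the number of fuel customers found by each tick is drawn afresh from $P_p$, where $p$ is the current fuel capacity. We stop this model when the round is spoiled.

**Lemma 4.** *For fixed $K$ and $N\le K$, the probability of a successful history in the averaged model is at least $1-(1+\lambda)^{-K}-3/K-o(1)$ as $M\to\infty$.*

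*Proof.* Implicit constants may depend on $F$, $\xi$, $\varepsilon$, and $K$. "With high probability" means with probability $1-o(1)$. Head ticks and arrivals of anchors or cargo are called *slow*. Their total rate is at most $3/2$.

*The walk.* Suppose that a single marker, of site $j$, is present and that there is no new anchor. In the absence of slow ticks, a second marker of site $j'\in\{j-1,j,j+1\}$ is admitted at rate
$$M^3\,w_{j'}\,\alpha(p_j,p_{j'})\,\mathbf 1\{x_s\le q_{j'}\},\tag{5}$$
while the markers die out at rate $M^3$. Once a second marker is admitted, the next marker tick removes the first one. We call this a *step* from $j$ to $j'$. A step has mean duration at most $2M^{-3}$.

By (5) and the table, each of the following has probability $O(1/H)$ per step:

- extinction outside the second ramp;
- a backward move from the hold, the link, a piston site, or the first site of the second ramp;
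- staying at the link or at a piston site when the number of blockers permits a forward move.

Since $H=M^5$, with high probability none of these occurs in the first $M^4$ steps. During these steps, the time spent with a single marker at a piston site has mean $o(1)$, so with high probability it contains no slow tick. The four stages below use fewer than $M^4$ steps with high probability.

*The ramps.* Condition each step on non-extinction and on the absence of the above events. On the start and the first ramp, and likewise on the second ramp, the walk is then a birth–death chain reflected at its left end.

Let $u_j$ and $d_j$ be its forward and backward probabilities, and define $C_j>0$, up to a common factor, by $C_j/C_{j-1}=u_j/d_j$. By first-step analysis, the mean number of steps needed to go from $j$ to $j+1$ is
$$\sum_{i\le j}\frac{C_i}{C_j\,u_i},\tag{6}$$
where the sum starts at the left end.

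If both neighbors of $j$ lie on the same ramp as $j$, then
$$\frac{u_j}{d_j}=r^2\,\frac{\alpha(p_j,p_{j+1})}{\alpha(p_j,p_{j-1})}.$$
Recall that $\alpha(p,p')=1$ for $p'\ge p$. By the choice of the pattern, the product of these ratios over three consecutive sites is
$$r^6\max(\beta,1/\beta)=1.$$
Thus $C_j$ is periodic along a ramp, up to its penultimate site. Each ramp has $O(\log M)$ sites.

*Stage 1: reaching the hold.* The weights other than $w_0$ sum to $O(H^{K+3})$. With probability $1-O(1/M)$, the first tick is therefore the arrival of a marker of site $0$. It is admitted because $p_0=2$ and no blocker is present.

The ratios $1/u_0$, $1/u_1$, and $C_0/C_1$ are $O(M)$. On the rest of the first ramp, $1/u_i=O(1)$. At its last site, $u_j/d_j$ is bounded away from zero. Hence (6) is $O(M^2)$, and the hold is reached in $O(M^2\log M)$ steps on average.

*Stage 2: admitting the blockers.* At the hold, a forward move has probability of order $M^{-2}$. With high probability, the walk stays there for between $M^{3/2}$ and $M^{5/2}$ steps, which take a time at least $M^{-3/2}/2$. Blockers arrive at rate $M^2$, so $K$ of them are admitted with high probability.

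The walk then moves through the link to piston site $K$. With high probability, Stages 1 and 2 last $O(M^{-1/2})$ and contain no slow tick.

*Stage 3: ejecting the blockers.* Say that the queue *rests at level $k$* if the customers behind the last old anchor are, in this order:

- the remaining old cargo;
- $k$ blockers;
- two markers of piston site $k$ and the new cargo, in any order.

Once the next marker is admitted after Stage 2, the queue rests at level $K$. When the queue rests, all arrivals of markers, blockers, and fuel are rejected. By Lemma 1, the other ticks act as follows.

1. A marker tick removes a marker. The blockers forbid a forward move, so this marker is replaced by one of the same site.
2. A cargo arrival joins the tail.
3. An anchor arrival creates a new last block. The next marker tick moves the first marker to the end of its block and expels this anchor. The queue again rests at level $k$.
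4. A head tick expels an old cargo customer if there is one, and otherwise a blocker. In the latter case, the next step is a forward move. The queue then comes to rest at level $k-1$, or the walk enters the second ramp if $k=1$.

The transitions in items 3 and 4 have mean duration $O(M^{-3})$. Each is interrupted by a slow tick or a blocker arrival with probability $O(1/M)$.

The last blocker leaves at the $(N+K)$-th head tick. The time of this tick, and the number of slow ticks before it, have laws that do not depend on $M$. With high probability, there is therefore no interruption. In particular, slow ticks occur and new anchors are present only when the fuel capacity is zero, so the round is not spoiled.

*Stage 4: extinction.* On the second ramp, all terms in (6) are $O(1)$. From any of its sites, the last one is reached in $O(\log^2M)$ steps on average. There, each step ends in extinction with probability at least $1/(2+1/r)$. With high probability, the markers thus die out within $M$ steps, before any slow tick. No blocker is admitted in the meantime.

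*The remaining cargo.* The cargo now standing behind the last old anchor is the cargo that arrived before the $(N+K)$-th head tick. Its amount $N'$ is a sum of $N+K$ independent geometric variables with mean $\lambda$ and variance $\lambda(1+\lambda)$. Hence $\mathbb P(N'=0)\le(1+\lambda)^{-K}$.

Since $\lambda\le1/4$ and $N\le K$, the mean of $N'$ is at most $K/2$ and its variance is at most $5K/8$. Chebyshev's inequality gives $\mathbb P(N'>K)\le3/K$. ∎

**Lemma 5.** *Fix $K$, $M$, and a successful history. In the loss model, consider the probability that this history occurs and that the fuel queue then empties before the next tick. As $\gamma\to\infty$, it converges to the probability of the history in the averaged model. Moreover, the probability that the first tick finds no fuel converges to $\alpha(2,0)$. In case (ii), both limits are uniform in the initial age of the renewal process.*

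*Proof.* Describe a reference queue by its number of customers together with the age of the current service in case (i), or of the current interarrival time in case (ii). This Markov process $X$ regenerates at arrivals to an empty queue. Its cycle length $T$ has finite mean, and it reaches a regeneration almost surely from every state.

Start it at a regeneration and observe it at an independent exponential time of rate $\delta$. The observed law is
$$\frac{\mathbb E\int_0^T\delta e^{-\delta t}\,\mathbf 1\{X_t\in\cdot\}\,dt}{\mathbb E[1-e^{-\delta T}]}.$$
As $\delta\to0$, it converges in total variation to the time-average law, by dominated convergence. The same holds from any initial state, because the first regeneration precedes the observation with probability tending to one. For an initially empty queue, the convergence is uniform in the age, because the time until the first arrival has bounded mean.

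The given history prescribes the fuel capacity between consecutive ticks. In the time scale of the reference queue, the gaps between ticks are independent and exponential with rate $\delta=\Lambda/\gamma$, and they are independent of the types of the ticks. We apply the above convergence to these gaps one after the other. At each application, the law of the starting state converges in total variation, so dominated convergence applies. In the limit, the successive counts have the product of the laws $P_p$ used in the averaged model.

After the last tick, the state again converges in total variation to a fixed law. From this law, the reference queue empties in finite time. It therefore empties before the next tick with probability tending to one. ∎

**Lemma 6.** *Fix $K$, $M$, $\gamma$, $N$, and $k\ge1$, and stop the processes at the $k$-th tick or at the end of the round, whichever comes first. The P&S queue and the loss model can be coupled so that, with probability tending to one as $B\to\infty$, they differ only in that each rejected customer stays briefly and leaves before the next event. In case (ii), this is uniform in the initial age of the renewal process.*

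*Proof.* Use the same ticks, fuel arrivals, and fuel sizes in both models. A customer whose arrival makes an admissible macrostate inadmissible is last in the queue. By (1), its speed is at least $B$, and it does not affect the speeds of the customers ahead of it. If it completes service before the next event, it leaves without moving any other customer.

Almost surely, the loss model has finitely many events before it is stopped, and no arrival coincides with another event. For large $B$, all rejected customers therefore leave in time with probability close to one.

In case (ii), the initial age affects only the time of the first fuel arrival. The later gaps between fuel arrivals are independent, identically distributed, and positive, and all other events of the loss model have bounded rates. The number of events and the reciprocal of the shortest gap following an arrival are thus tight, uniformly in this age. This proves the uniformity. ∎

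*Proof of Proposition 2.* We choose the parameters in turn.

1. Choose $K$ such that $(1+\lambda)^{-K}+3/K<\eta/2$.
2. By Lemma 4, choose $M$ such that, for each $N\le K$, some finite set of successful histories has probability greater than $1-\eta/2$ in the averaged model.
3. By Lemma 5, choose $\gamma$ such that (a) and (b) hold with strict inequalities in the loss model, where (b) is achieved within a fixed number $k$ of ticks.
4. By Lemma 6, both statements then hold in the P&S queue for all large $B$. Only finitely many values of $N$ need to be considered, since the probability in (a) does not depend on $N$.

Taking $B$ large also makes the load at most $\varepsilon$. ∎
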